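\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathrm{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Errorless Learning with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moshkovitz and Tishby showed that separable classes can be learned with bounded memory. Their general algorithm may return a wrong hypothesis, while their routine for thresholds never does. We ask how much memory it takes to be \emph{errorless}: the learner may give up with small probability, but may never be wrong. We answer this for every fixed step function of a hidden direction in $n$-dimensional Gaussian space. All these classes are separable, and can be learned with $O(n\log n)$ bits and polynomially many examples. For errorless learners there is a dichotomy. If the step function jumps on both sides of the origin, then $n^{2-o(1)}$ bits are necessary, and $O(n^2\log^2n)$ bits suffice. Otherwise $O(n\log n)$ bits suffice. In particular, one halfspace can be learned with certainty in nearly linear memory, while an intersection of two needs nearly quadratic memory.
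\end{abstract}

\section{Introduction}
A learner that keeps all of its examples can check its own work. It looks at the hypotheses consistent with the sample, and answers only if they are all close to one another. So when memory is unlimited and the distribution is known, a chance of being wrong can be replaced by a chance of giving up. A learner with bounded memory has discarded most of its evidence, and it is not clear that it can do the same.

This issue is visible in the work of Moshkovitz and Tishby \cite{MT}. Their general algorithm repeatedly finds a set of examples $S$ and two groups of candidate hypotheses whose densities on $S$ differ. It estimates the density of the target and deletes one group. An unlucky sample can make it delete the target without noticing. For thresholds and equal-piece classifiers, however, they find groups whose densities are exactly $0$ and $1$. A single example then \emph{proves} that a group can be deleted.

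Is this a coincidence, or can every separable class be learned in small memory by an algorithm that is never wrong? We show that certainty can square the memory. This happens already for equal-piece classifiers with one piece, once they are applied along an unknown direction. For thresholds along an unknown direction it does not happen.

\subsection{The Dichotomy: a few Examples}
The examples are standard Gaussian vectors $x\in\R^n$. A hypothesis has the form $x\mapsto g(\ip wx)$, where $w$ is an unknown unit vector and $g$ is a known step function. We allow polynomially many examples. If errors are permitted, then $O(n\log n)$ bits are enough for every $g$.

\textbf{Threshold Functions.} If $g$ has one jump, the hypotheses are halfspaces. An errorless learner needs only $O(n\log n)$ bits.

\textbf{Equal-Piece Classifiers.} If $g$ is the indicator of $[0,1)$, then $O(n\log n)$ bits are again enough. If the piece is moved to $[-0.01,0.99)$, an errorless learner needs $n^{2-o(1)}$ bits.

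\textbf{Intersections of Two Halfspaces.} This class contains the last example, so it too needs $n^{2-o(1)}$ bits.

\subsection{Intuition for the Proofs}
Suppose that every positive example satisfies $\ip wx\ge a$, where $a\ge0$. Then so does any average of positive examples. An average takes little memory, and a few well-chosen averages determine $w$ with certainty.

For the lower bound we show that the final memory state could also have been reached under a wrong hypothesis. Consider a time interval, and let $F$ be the set of hypotheses under which the learner could not have moved from its state at the start of the interval to its state at the end. With $b$ bits there are only $4^b$ possibilities for $F$. We deduce that, among short combinations of the examples, $F$ has large Fourier coefficients in only about $b/n$ directions. In the other directions a smoothed version of $F$ has only low frequencies. Such a function cannot be tiny on a short segment and large further along the line. So the constraints that the examples impose in those directions can be dropped. We repeat this on longer and longer intervals. At the end too few constraints are left to rule out all the wrong hypotheses.

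\subsection{Informal Summary of the Results}
\begin{enumerate}
\item If $g$ jumps on both sides of the origin, errorless learning from polynomially many examples takes $n^{2-o(1)}$ bits. This is the main result. It holds for each individual target, so even confirming a correct guess is hard. It also holds with $n^{o(1)}$ passes.
\item For every other $g$, errorless learning takes $O(n\log n)$ bits.
\item For every $g$ the class is separable, and errorless learning takes $O(n^2\log^2n)$ bits.
\item There is a finite separable class, under the uniform distribution, whose errorless learning takes $\Omega(\log|\cH|\log|\cX|)$ bits or $|\cH|^{\Omega(1)}$ examples.
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} defines the model and gives the algorithms. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:examples} treats specific classes. The longer proofs are in the Appendix.

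\section{Related Work}\label{sec:related}
Raz \cite{Raz} proved that learning parities takes quadratic memory or exponentially many examples. This was extended to classes with mixing or extractor properties \cite{MM,GRT}, and recently sharpened for noisy labels \cite{LPN}. For Gaussian data there are bounds for regression with very small error \cite{SSV}, for finding a null vector of a given sample \cite{DKS}, and for detecting a hidden direction whose low moments are Gaussian \cite{HDS}. In the other direction, classes that are easy for statistical queries can be learned with small memory \cite{SVW,MT,GLM}.

All these works allow a probability of error. In that model our classes are easy. Our Gaussian lower bound is for noiseless labels and constant accuracy, and we know of no earlier superlinear memory bound for these classes.

Garg, Kothari and Raz \cite{GKR} observed that hardness of distinguishing two distributions implies hardness of refutation with bounded memory. Our finite example follows this route and uses their theorem. The route is blocked for the Gaussian classes. For instance, let $g$ be the indicator of $[-\frac12,\frac12)$ and let $w$ be orthogonal to the target. The positive examples have second moment $1$ in direction $w$. In any distribution consistent with $w$, this moment is at most $\frac14$. So some entry of the second moment matrix changes by $\Omega(1/n)$, which a counter can detect. Our main proof therefore shows that a state is \emph{possible} under a wrong hypothesis, even though it may be very unlikely.

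Learners that abstain rather than err go back to Rivest and Sloan \cite{RS}. Hopkins, Kane, Lovett and Moshkovitz \cite{HKLM} study them with bounded memory and enriched queries. There the learner abstains on individual points, whereas here it either gives up altogether or returns an approximately correct classifier.

We borrow several tools: Maurey's sampling argument \cite{Pisier}, the restricted eigenvalue inequality of \cite{RWY}, polynomial extrapolation in the style of Remez, and the use of Hermite coefficients to find a hidden direction (see \cite{DH}). The proof is also related in spirit to Chang's lemma on large spectra \cite{Chang}, to the reduction of streaming algorithms to linear sketches \cite{LNW}, and to Nisan's recursion over time intervals \cite{Nisan}.

\section{Errorless Bounded Memory Algorithms}\label{sec:alg}
As in \cite{MT}, an algorithm with $b$ bits and $m$ examples is a branching program. It has layers $0,\dots,m$, each with at most $2^b$ states, and a fixed start state. A transition is a measurable function of the state, the next labeled example, and fresh random coins. Computation is free. Each final state is marked with a classifier or with $\bot$, which means giving up. Two classifiers are \emph{$\epsilon$-close} if they disagree with probability at most $\epsilon$.

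\begin{definition}[errorless algorithm]
An algorithm is \emph{errorless} for $\cH$ if, for every target in $\cH$, it has probability zero of returning a classifier that is not $\epsilon$-close to the target. It is an \emph{errorless learner} if in addition it returns $\bot$ with probability at most $0.1$ for every target.
\end{definition}

A \emph{link} is a non-constant, right-continuous function $g:\R\to\{0,1\}$ with finitely many jumps. Put
\[
h_w(x)=g\big(\ip wx/\|w\|\big),\qquad \cH_{g;n}=\{h_w: w\in\R^n\setminus\{0\}\},\qquad x\sim N(0,I_n).
\]
Let $\mu=\Pr[h_w(x)=1]$. Throughout, $g$ and $0<\epsilon<\mu(1-\mu)$ are fixed, $n$ is large, and hidden constants may depend on $g$ and $\epsilon$.

\begin{definition}[two-sided link]
A link is \emph{two-sided} if it has a jump at a positive point and a jump at a negative point. Otherwise it is \emph{one-sided}.
\end{definition}

\begin{theorem}\label{thm:upper}
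For any link $g$, the class $\cH_{g;n}$ has the following proper learners.
\begin{enumerate}
\item A learner with $O(n\log n)$ bits and $n^{O(1)}$ examples that is correct with probability $0.9$.
\item An errorless learner with $O(n^2\log^2n)$ bits and $O(n\log n)$ examples.
\item If $g$ is one-sided, an errorless learner with $O(n\log n)$ bits and $n^{O(1)}$ examples.
\end{enumerate}
\end{theorem}

The third learner finds a candidate direction $u$ and then certifies it. A one-sided link is constant on an open half-line that ends at $0$. After reflecting and exchanging labels if needed, we may assume that $a:=\inf g^{-1}(1)\ge0$. Fix $a'>a$ such that $g=1$ on an open interval containing $(a,a']$.

\medskip\noindent
\textbf{Certify$(u)$.} Complete the unit vector $u$ to an orthonormal basis $u,v_2,\dots,v_n$. For each $s\in\{a,a'\}$ and each $v\in\{\pm v_2,\dots,\pm v_n\}$, in turn:
\begin{enumerate}
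\item Let $S=\{x:\ \frac1n\le\ip ux-s\le\frac2n,\ \ 0\le\ip vx-1\le\frac1n,\ \ \|x\|\le n\}$.
\item Read $n^9$ examples. Compute the average $\bar x$ of the first $n^6$ that lie in $S$, rounding each to Euclidean error $\frac1{2n}$.
\item Reject if fewer than $n^6$ lie in $S$, if one of them has label $0$, or if $\|\bar x-su-v\|>\frac4n$.
\end{enumerate}
If no test rejects, return $h_u$.

\section{Two-Sided Classes}\label{sec:lower}
For two-sided links, storing the sample is nearly optimal.

\begin{theorem}\label{thm:main}
Let $g$ be two-sided and fix $\delta\in(0,1)$. Suppose that an errorless algorithm for $\cH_{g;n}$ uses $b\le n^{2-\delta}$ bits and at most $\exp((\ln n)^{1.4})$ examples. Then for every target it returns $\bot$ with probability $1-o(1)$. The same holds if it makes $r$ passes over the examples and $rb\le n^{2-\delta}$.
\end{theorem}

The algorithm need not be proper. The bound on the number of examples exceeds every polynomial, so Theorems~\ref{thm:upper} and~\ref{thm:main} give the dichotomy.

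\begin{corollary}
The following are equivalent for a link $g$, for learners with $n^{O(1)}$ examples: (i) $g$ is one-sided; (ii) $\cH_{g;n}$ has an errorless learner with $O(n\log n)$ bits; (iii) for some $\delta>0$ it has an errorless learner with $n^{2-\delta}$ bits.
\end{corollary}

Separability does not distinguish the two cases. We recall its definition from \cite{MT}, with the size of a set of examples measured by its probability. Let $d(S,T)$ be the average over $f\in T$ of $\Pr[f(x)=1\mid x\in S]$. A finite set $T\subseteq\cH$ is \emph{$(\alpha,\epsilon)$-tight} if some $h\in\cH$ is $\epsilon$-close to at least $\alpha|T|$ of its members. The class is \emph{$(\alpha,\epsilon)$-separable} if, whenever $T$ is not tight, there are disjoint $T_0,T_1\subseteq T$ of size at least $\alpha|T|$ and a set $S$ with $\Pr[S]\ge\alpha$ and $|d(S,T_0)-d(S,T_1)|\ge\alpha$.

\begin{claim}\label{clm:sep}
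For any link $g$, the class $\cH_{g;n}$ is $(n^{-O(1)},\epsilon)$-separable.
\end{claim}

\section{Errorless Learning: Examples}\label{sec:examples}

\subsection{Thresholds and Equal-Piece Classifiers}
A threshold has a single jump, so it is one-sided. A union of intervals of equal length is one-sided exactly when it is contained in $[0,\infty)$ or in $(-\infty,0]$. All other equal-piece classifiers need $n^{2-o(1)}$ bits along a hidden direction.

\subsection{Intersections of Two Halfspaces}
An errorless learner for a class is also one for each subclass. The indicator of $[-1,1)$ is two-sided and has $\mu(1-\mu)>\frac15$.

\begin{corollary}
For $\epsilon\le\frac15$, any errorless learner for intersections of two halfspaces under $N(0,I_n)$ that uses $n^{O(1)}$ examples needs $n^{2-o(1)}$ bits.
\end{corollary}

\subsection{A Finite Class}
The next class lies in the exact setting of \cite{MT}. Let $\cX=[n]\times\mathbb F_2^n\times\mathbb F_2^n$, with the uniform distribution. Let $\cH$ consist of the functions
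\[
f_w(i,c,c')=w_i+\ip cw\cdot\ip{c'}w \pmod 2,\qquad w\in\mathbb F_2^n .
\]
Given $i$, the label equals $w_i$ with probability at least $\frac34$. So majority votes learn $w$, one bit at a time, with $O(n)$ bits and $O(n^2\log n)$ examples.

\begin{theorem}\label{thm:finite}
For $\epsilon<\frac18$ and even $n$, this class is $(\frac1{4n},\epsilon)$-separable, and any errorless learner for it needs $\Omega(n^2)=\Omega(\log|\cH|\log|\cX|)$ bits or $2^{\Omega(n)}$ examples.
\end{theorem}
\begin{proof}
If $T$ is not tight then $|T|\ge2$, so two independent uniform members of $T$ differ with probability at least $\frac12$. Hence for some $i$ each value of $w_i$ occurs in at least a $\frac1{4n}$ fraction of $T$. Split $T$ by $w_i$, and let $S$ be the examples with first entry $i$. The two densities differ by at least $\frac12$.

By \cite[Theorem 1.1]{GKR}, distinguishing uniform vectors of $\mathbb F_2^n$ from uniform vectors of a random subspace of dimension $n/2$, with constant advantage, takes $\Omega(n^2)$ bits or $2^{\Omega(n)}$ samples. Given such a stream, read it in pairs $c,c'$, draw $i$ uniformly, and give the learner the example $(i,c+e_i,c'+e_i)$ with label $0$. This costs $O(n)$ extra bits. If the vectors are uniform, these are random examples of $f_0$, and the learner answers with probability at least $0.9$. Otherwise, take $w\ne0$ orthogonal to the subspace. Both $f_0$ and $f_w$ label all the examples by $0$, and they are at distance at least $\frac14$. So the learner must return $\bot$.
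\end{proof}

\section{Discussion and Open Questions}
Separability lets a learner find the target with little memory, but it does not let the learner be certain of it. For step functions of a hidden direction, the cost of certainty is decided by whether there are jumps on both sides of the origin.

Theorem~\ref{thm:main} rules out a superpolynomial number of examples, but not an exponential number. Can its bound be raised to $\exp(n^{\Omega(1)})$? It would also be interesting to find a combinatorial condition that characterizes errorless learning with bounded memory for general classes.

\appendix
\section{Outline}
Appendix~\ref{apx:sep} proves Claim~\ref{clm:sep}, Appendix~\ref{apx:alg} proves Theorem~\ref{thm:upper}, and Appendix~\ref{apx:main} proves Theorem~\ref{thm:main}. They can be read independently.

\section{Separability}\label{apx:sep}
\begin{proof}[Proof of Claim~\ref{clm:sep}]
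We work in $L^2$ of the Gaussian measure. Choose a constant $r$ such that the Hermite expansion of $g$ has squared mass at most $\epsilon/16$ above degree $r$. Let $\Pi$ be the projection onto polynomials of degree at most $r$ in $n$ variables. Its rank is at most $(n+1)^r$. Put $\lambda=\epsilon/(8(n+1)^r)$ and $\alpha=\lambda^2$.

Suppose that $T$ is not tight, and let $f,f'$ be independent uniform members of $T$. Then $\E\|f-f'\|^2\ge\epsilon/2$, so $\E\|\Pi(f-f')\|^2\ge\epsilon/4$. The covariance operator $K$ of $f$ therefore has $\mathrm{tr}(\Pi K\Pi)\ge\epsilon/8$, and so it has an eigenvalue at least $\lambda$. Hence
\[
\E_{f'}\mathrm{Var}_f\ip f{f'}=\E_{f'}\ip{f'}{Kf'}\ge\mathrm{tr}(K^2)\ge\alpha .
\]
Fix $f'$ for which $Y(f)=\ip f{f'}$ has variance at least $\alpha$, and let $S=\{x:f'(x)=1\}$. Since $0\le Y\le\Pr[S]$, we have $\Pr[S]\ge\alpha$. Let $T_0$ and $T_1$ be the $\lfloor|T|/2\rfloor\ge|T|/3$ members with the smallest and the largest values of $Y$. If $Y_0$ is a median of $Y$, the means of $Y$ on $T_0$ and $T_1$ differ by at least $\E|Y-Y_0|\ge\E(Y-Y_0)^2\ge\alpha$. The densities are these means divided by $\Pr[S]\le1$.
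\end{proof}

\section{Correctness proofs for the algorithms}\label{apx:alg}
Here the target is $h_w$ with $\|w\|=1$. Since $g$ has finitely many jumps, unit vectors at distance $o(1)$ give hypotheses that are $o(1)$-close.

\begin{claim}\label{clm:locate}
With $O(n\log n)$ bits and $n^{O(1)}$ examples one can find, with probability $1-o(1)$, a unit vector $u$ such that $u$ or $-u$ is within $n^{-3}$ of $w$.
\end{claim}
\begin{proof}
Since $g$ is not constant, some Hermite polynomial $H_r$ with $r\ge1$ has $c=\E[g(Z)H_r(Z)]\ne0$, where $Z\sim N(0,1)$. For a unit vector $v$, the variable $h_w(x)H_r(\ip vx)$ has mean $c\ip vw^r$ and variance $O(1)$. It exceeds $n$ in absolute value with probability $\exp(-n^{\Omega(1)})$. By Chebyshev's inequality, a running sum of $O(\log n)$ bits estimates $|\ip vw|$ with any inverse polynomial accuracy and failure probability.

Taking $v=e_i$ gives every $w_i^2$, and an index $j$ with $w_j^2\ge\frac1{2n}$. Taking $v=(e_i+e_j)/\sqrt2$ for $i\neq j$ then gives every $w_iw_j$. These determine $w$ up to sign, with polynomial loss of accuracy.
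\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Item 1.} Apply Claim~\ref{clm:locate}, and return whichever of $h_u,h_{-u}$ does better on $n$ fresh examples.

\textit{Item 2.} Store $Cn\log n$ labeled examples, rounded to Euclidean error $1/n$. Return $\bot$ if one has norm above $n$. Let $T$ be the set of hypotheses that could have produced the stored data. If its members are pairwise $\epsilon$-close, return one of them, and otherwise return $\bot$. The target is in $T$, so this is errorless.

Take an $n^{-2}$-net of the sphere, of size $e^{O(n\log n)}$. Let $u$ be a net point such that $h_u$ is not $\epsilon/3$-close to the target. With probability at least $\epsilon/4$, an example $x$ is misclassified by $h_u$ and has $\ip ux$ more than $3/n$ away from every jump. Storing such an example removes from $T$ every direction within $n^{-2}$ of $u$. For large $C$, a union bound shows that with probability $1-o(1)$ all of $T$ is $\epsilon/2$-close to the target.

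\textit{Item 3.} Apply Claim~\ref{clm:locate} and run Certify on $u$ and on $-u$. Return $\bot$ if both runs reject. The memory holds $u$, one running sum and a few counters.

Suppose that Certify$(u)$ does not reject. Every averaged example has label $1$, and so satisfies $\ip wx\ge a$. Therefore
\[
s\ip wu+\ip wv\ge a-5/n\qquad\text{for all tested }s,v.
\]
Taking $s=a\ge0$ gives $|\ip w{v_i}|\le5/n$ for all $i$. Taking $s=a'$ and averaging over $\pm v$ gives $\ip wu\ge-5/(a'n)$. So $\|w-u\|=O(n^{-1/2})$, and the answer is correct.

Now suppose that $\|w-u\|\le n^{-3}$. Every $x\in S$ has $s<\ip wx<s+3/n$, and so has label $1$. Also $\Pr[S]=\Omega(n^{-2})$, so enough examples arrive except with exponentially small probability. By symmetry $\E[x\mid S]$ lies in the span of $u$ and $v$, and hence within $\sqrt5/n$ of $su+v$. By Chebyshev's inequality the unrounded average is within $1/n$ of this mean with probability at least $1-n^{-2}$. Since $\sqrt5+1+\frac12<4$, all $O(n)$ tests pass with probability $1-o(1)$.
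\end{proof}

\section{Proof of the lower bound}\label{apx:main}
We first treat one pass. For convenience the examples lie in $\R^{n+1}$, so that $b\le2n^{2-\delta}$. After a rotation the target is $h_{e_{n+1}}$. The rival hypotheses are $h_w$ for $w\in\R^n\times\{0\}$, a space that we identify with $\R^n$. Each rival is at distance $2\mu(1-\mu)>2\epsilon$ from the target. Let $\gamma$ be the standard Gaussian measure on $\R^n$.

\subsection{Notation}
\textit{Parameters.} Put
\begin{gather*}
B=\lceil e^{(\ln n)^{0.95}}\rceil,\quad D=\lceil(\ln n)^{0.45}\rceil+1,\quad m=B^D,\quad q=\lceil\ln m\rceil,\\
k_0=\lceil4b/n\rceil+1,\quad k=(B+1)k_0 .
\end{gather*}
By padding, the algorithm reads exactly $m$ examples. For indices from $0$ to $D$ define
\[
\sigma_j=q^{-6j-1},\qquad \ell_0=\lfloor n/q^3\rfloor,\quad \ell_{j+1}=\lfloor\sigma_{j+1}^3\ell_j\rfloor,\qquad \eta_0=0,\quad\eta_{j+1}=100/\sqrt{\ell_j}.
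\]
Both $B$ and $q^{D^2}$ are $n^{o(1)}$. So, uniformly in $j$,
\begin{equation}\label{eq:par}
\sigma_j=n^{-o(1)},\qquad \ell_j=n^{1-o(1)},\qquad k\le n^{1-\delta+o(1)},\qquad \eta_j\sqrt{\ell_j}=o(\sigma_j).
\end{equation}
In particular any factor $n^{O(k)}$ is $\exp(o(\ell_j/q^3))$. We use this repeatedly.

\textit{The sample.} Run the algorithm on examples $(x_t,y_t)$ of the target. Let $a_t\in\R^n$ be the first $n$ coordinates of $x_t$, divided by $\sqrt n$. Let $A$ be the $m\times n$ matrix with rows $a_t$. With probability $1-o(1)$,
\begin{equation}\label{eq:RE}
\|a_t\|\le2\ \text{ for all }t,\qquad \|A^\top\xi\|\ge\tfrac14\|\xi\|-9\sqrt{q/n}\,\|\xi\|_1\ \text{ for all }\xi\in\R^m .
\end{equation}
The second statement is Theorem 1 of \cite{RWY} for the $n\times m$ standard Gaussian matrix $\sqrt nA^\top$. It fails with probability $e^{-\Omega(n)}$.

Since $g$ is two-sided, each label $y$ has points $z_y^-<0<z_y^+$ near which $g$ equals $y$. After the run, draw $z_t\in\{z^-_{y_t},z^+_{y_t}\}$ independently, each with \emph{mean zero}. This is the only use of two-sidedness. We think of $z_t$ as the value that a rival $w$ should give to $\ip{a_t}w$.

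\textit{Excluded sets.} Arrange the $m$ time steps as the leaves of a complete $B$-ary tree of height $D$, so that each node $I$ is an interval. Let $s,s'$ be states in the layers just before and just after $I$. Define $F(I,s,s')$ to be the set of $w\ne0$ such that the algorithm, started at $s$ and given fresh examples of $h_w$, reaches $s'$ with probability zero. These sets are measurable and do not depend on the sample. Let $F_I$ be the one given by the states of the actual run. Transitions of positive probability can be concatenated, so
\begin{equation}\label{eq:union}
F_I\subseteq\bigcup_{J\text{ a child of }I}F_J .
\end{equation}
The goal is to show that $\gamma(F_I)<1$ at the root.

Whenever $I$ is an internal node, of height $j+1$, we write
\[
\sigma=\sigma_j,\quad \ell=\ell_j,\quad \sigma'=\sigma_{j+1},\quad \ell'=\ell_{j+1},\quad \eta=\eta_{j+1},\quad \tau=\sigma/q^2,\quad R=3\ell/\tau,
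\]
and for $F\subseteq\R^n$,
\[
\widehat F(u)=\int_Fe^{-i\ip uw}\,d\gamma(w),\qquad \Lambda(F)=\{u\in\R^n:|\widehat F(u)|\ge e^{-\ell}\}.
\]

\subsection{The algorithm remembers few directions}
This is the only place where the memory bound is used.

\begin{claim}\label{clm:core}
With probability $1-o(1)$, \eqref{eq:RE} holds and one can choose for each node $I$, without looking at $z$, a subspace $W_I\subseteq\R^m$ of dimension at most $k_0$ and a set $\Sigma_I$ of at most $n^{k_0}$ vectors with $\|\xi\|_1\le1$, such that:
\begin{enumerate}
\item If $I$ has height $j$ and $\xi\in\Sigma_I$, then $\xi$ is within $\eta_j$ of $W_I$, and $A^\top\xi$ is within $\eta_j$ of $A^\top W_I$.
\item If $I=\{t\}$ is a leaf, then $\Sigma_I=\{e_t\}$.
\item If $I$ is internal, $u\in\Lambda(F_I)$, and $u/R$ is within $1/\sqrt\ell$ of $\conv\{\pm a_t\}_t$, then $\|u/R-A^\top\xi\|\le4\eta$ for some $\xi\in\Sigma_I$.
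\end{enumerate}
\end{claim}
\begin{proof}
For a leaf take $W_I=\mathrm{span}(e_t)$. Fix an internal node $I$ and one of the at most $4^b$ sets $F=F(I,s,s')$.

\textit{Covering the spectrum.} Suppose that $u_1,\dots,u_N\in\Lambda(F)$ are pairwise at distance at least $3\sqrt\ell$. The functions $e^{i\ip{u_r}w}$ are unit vectors in $L^2(\gamma)$, with pairwise inner products $e^{-\|u_r-u_{r'}\|^2/2}\le e^{-4\ell}$. Sum them with suitable phases and apply Cauchy--Schwarz against $1_F$. This gives $N^2e^{-2\ell}\le N+N^2e^{-4\ell}$, so $N\le e^{3\ell}$. Hence $\Lambda(F)$ is covered by $e^{3\ell}$ balls of radius $3\sqrt\ell$.

Let $\cM$ be the set of averages of $\ell$ vectors from $\{\pm e_1,\dots,\pm e_m\}$, with repetitions allowed. Then $|\cM|\le(2m)^\ell$. Call $\xi\in\cM$ \emph{remembered} if $\|A^\top\xi-u/R\|\le3/\sqrt\ell$ for some $u\in\Lambda(F)$. In that case $A^\top\xi$ lies in one of $e^{3\ell}$ balls of radius $4/\sqrt\ell$, and these balls do not depend on $A$.

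\textit{Choosing the subspace.} Start with $W=\{0\}$. As long as there is a remembered $\xi$ whose component $\zeta$ orthogonal to $W$ satisfies
\begin{equation}\label{eq:new}
\max\{\|\zeta\|,\|A^\top\zeta\|\}>\eta,
\end{equation}
add the first such $\xi$ to the span. We bound the probability of making $k_0$ additions.

Fix a sequence $\xi_1,\dots,\xi_{k_0}\in\cM$, with Gram--Schmidt residuals $\zeta_1,\dots,\zeta_{k_0}$. The vectors $A^\top\zeta_r\sim N(0,\|\zeta_r\|^2I_n/n)$ are independent, and $A^\top(\xi_r-\zeta_r)$ is determined by the earlier ones. Condition on the earlier ones.
\begin{itemize}
\item If $\|\zeta_r\|\le\eta/4$, then \eqref{eq:new} requires $\|A^\top\zeta_r\|>4\|\zeta_r\|$. This has probability at most $e^{-n}$.
\item If $\|\zeta_r\|>\eta/4=25/\sqrt\ell$, then $A^\top\xi_r$ falls in a given ball of radius $4/\sqrt\ell$ with probability at most $(4\sqrt e/25)^n\le e^{-n}$. Here we multiplied the volume of the ball by the largest value of the density.
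\end{itemize}
In both cases $\xi_r$ is eligible with conditional probability at most $e^{3\ell-n}$. A union bound over nodes, pairs of states and sequences gives probability at most
\[
m\,4^b\big((2m)^\ell e^{3\ell-n}\big)^{k_0}\le m\,4^be^{-k_0n/2}\le me^{-n/2}.
\]
Outside this event the process stops within $k_0$ additions for every $F$. Let $W_I$ be its result for $F_I$. Every remembered vector then satisfies Item 1.

\textit{Choosing the set.} Let $\Sigma_I$ be a maximal set of remembered vectors whose images under $A^\top$ are pairwise more than $3\eta$ apart. The projections of these images onto $A^\top W_I$ have norm at most $2$ and are more than $\eta$ apart. So $|\Sigma_I|\le(1+4/\eta)^{k_0}\le n^{k_0}$.

For Item 3, a point of $\conv\{\pm a_t\}$ is the mean of a distribution on $\{\pm a_t\}$. The average of $\ell$ independent draws has mean squared error at most $4/\ell$. So $u/R$ is within $3/\sqrt\ell$ of $A^\top\xi$ for some $\xi\in\cM$, and this $\xi$ is remembered. By maximality, $A^\top\xi$ is within $3\eta$ of $A^\top\Sigma_I$.
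\end{proof}

For an internal node $I$, let $\Sigma$ be the union of $\Sigma_J$, and $W$ the sum of $W_J$, where $J$ ranges over $I$ and its children. Put $U=A^\top W$. Let $P$ be the orthogonal projection onto $U$, and let $P^\perp$ be the projection onto its complement. Then $\dim U\le\dim W\le k$ and $|\Sigma|\le n^k$. Each $\xi\in\Sigma$ is within $\eta$ of $W$ and has $\|P^\perp A^\top\xi\|\le\eta$.

The system $Aw=z$ has far more equations than unknowns. The next claim says that the combinations of equations listed in $\Sigma$ have a short approximate solution.

\begin{claim}\label{clm:center}
Fix a run as in Claim~\ref{clm:core}. With probability $1-o(1)$ over $z$, every internal node has a point $p^*\in U$ with $\|p^*\|\le4q\sqrt k$ and $|\ip\xi{Ap^*-z}|\le\sigma_D/20$ for all $\xi\in\Sigma$.
\end{claim}
\begin{proof}
If $\Sigma$ is empty take $p^*=0$. Otherwise, recall that the $z_t$ are independent, bounded and centered. Let $P_W$ be the projection onto $W$. Apply Hoeffding's inequality to an orthonormal basis of $W$ and to the vectors $\xi-P_W\xi$. It shows that
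\[
\|P_Wz\|\le q\sqrt k,\qquad |\ip{\xi-P_W\xi}z|\le q\sqrt k\,\eta\quad\text{for all }\xi\in\Sigma,
\]
except with probability $2ke^{-\Omega(q^2)}+2n^ke^{-\Omega(q^2k)}=o(1/m)$. So we may assume this at every node.

Put $\rho=4q\sqrt k$. For $\xi\in\conv(\pm\Sigma)$, \eqref{eq:RE} gives $\|\xi\|\le4\|A^\top\xi\|+\eta$, and hence
\[
\ip\xi z\le q\sqrt k\,(\|\xi\|+\eta)\le\rho\|A^\top\xi\|+\rho\eta .
\]
By the minimax theorem,
\[
\min_{\|p\|\le\rho}\ \max_{\xi\in\conv(\pm\Sigma)}\ip\xi{z-Ap}=\max_{\xi\in\conv(\pm\Sigma)}\big(\ip\xi z-\rho\|A^\top\xi\|\big)\le\rho\eta .
\]
Let $p^*$ be the projection of a minimizer onto $U$. Projecting changes each $\ip\xi{Ap}$ by at most $\rho\eta$. Finally, $2\rho\eta=n^{-\Omega(1)}\le\sigma_D/20$ by \eqref{eq:par}.
\end{proof}

\subsection{The other directions can be dropped}
Fix the run and $z$ so that Claims~\ref{clm:core} and~\ref{clm:center} hold. For a node $I$ of height $j$, define its \emph{cell}
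\[
C_I=\{w\in\R^n:\ |\ip\xi{Aw-z}|\le\sigma_j\ \text{ for all }\xi\in\Sigma_I\}.
\]

\begin{claim}\label{clm:induction}
Every node $I$ of height $j$ satisfies $\gamma(F_I\cap C_I)\le e^{-\ell_j}$, apart from a set of runs of probability zero.
\end{claim}
\begin{proof}
\underline{Induction basis:} Let $I=\{t\}$. For states $s,s'$ and a label $y$, consider the Gaussian measure on $\R^{n+1}$ weighted by the probability that the example $(x,y)$ takes $s$ to $s'$ at time $t$. There are finitely many such measures. Almost surely, $x_t$ lies in the support of the one given by the actual states and label. Consequently $w\notin F_I$ whenever $h_w$ equals $y_t$ on a neighborhood of $x_t$.

If $w\in C_I$ and $|\|w\|/\sqrt n-1|\le1/q$, then
\[
\ip w{x_t}/\|w\|=\sqrt n\,\ip{a_t}w/\|w\|=z_t+O(1/q),
\]
so $w\notin F_I$. The condition on $\|w\|$ fails on a set of measure $2e^{-\Omega(n/q^2)}\le e^{-\ell_0}$.

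\medskip
\underline{Induction step:} Let $I$ have height $j+1$. Write $F=F_I$, and let $C$ be the intersection of the cells of its children. By \eqref{eq:union} and the induction hypothesis,
\begin{equation}\label{eq:IH}
\gamma(F\cap C)\le Be^{-\ell}.
\end{equation}
We smooth $F$, show that the result is tiny near $p^*$, and extrapolate. Integrals over $U$ are with respect to Lebesgue measure, which is a unit mass if $U=\{0\}$.

\medskip
\textbf{Step 1: a smoothing kernel.} Let $\phi(s)=\exp(-(8s/\sigma)^{2q})$. Since $4^q\ge m\ge n$, for real $s$ we have $0\le\phi(s)\le1$ and
\[
\phi(s)\ge e^{-1/m}\ \text{ if }|s|\le\sigma/16,\qquad \phi(s)\le e^{-n}\ \text{ if }|s|\ge\sigma/4 .
\]
For complex $s$ with $|\mathrm{Im}\,s|\le\tau$ we have $|\phi(s)|\le e^{1/m}$. Indeed, if $\mathrm{Re}(s^{2q})<0$, then $s$ makes an angle of at least $\pi/(4q)$ with the real axis. So $|s|\le2q\tau\le\sigma/16$.

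Let $\Phi(v)=\prod_{t=1}^m\phi(\ip{a_t}v)$ and $v\sim N(0,\tau^2I_n)$. Weight the law of $v$ by $\Phi$ and project it onto $U$. The resulting measure has density
\[
\Psi(p)=(2\pi\tau^2)^{-\dim U/2}\,e^{-\|p\|^2/2\tau^2}\,\E_v\Phi(p+P^\perp v),\qquad p\in U.
\]
Clearly $0\le\Psi\le n^k$. With probability at least $\frac12$ we have $|\ip{a_t}{P^\perp v}|\le q\tau$ for all $t$. If also $\|p\|\le\tau$, then $\Phi(p+P^\perp v)\ge1/e$, because $(q+2)\tau\le\sigma/16$. Thus
\begin{equation}\label{eq:low}
\Psi(p)\ge\tfrac12e^{-3/2}\ge\tfrac1{10}\qquad\text{for }\|p\|\le\tau .
\end{equation}
The smoothed version of $F$ is
\[
G(p)=\int_F\Psi(Pw-p)\,d\gamma(w),\qquad p\in U.
\]

\textbf{Step 2: $G$ is tiny near $p^*$.} We show that
\begin{equation}\label{eq:near}
G(p)\le e^{-\ell/2}\qquad\text{for }\|p-p^*\|\le\sigma/10 .
\end{equation}
By \eqref{eq:IH}, the set $F\cap C$ contributes at most $n^kBe^{-\ell}$ to $G(p)$. The standard Gaussian density on $U$ is at most $1$. So the complement of $C$ contributes at most
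\[
\E_{v,\,w\sim\gamma}\big[\Phi(v)\,1\{p+Pv+P^\perp w\notin C\}\big].
\]
For a child $J$ and $\xi\in\Sigma_J$,
\[
\ip\xi{A(p+Pv+P^\perp w)-z}=\ip\xi{Ap-z}+\ip\xi{Av}+\ip{P^\perp A^\top\xi}{w-v}.
\]
We bound the three terms in absolute value. The first is at most $\sigma/20+2\sigma/10=\sigma/4$, by Claim~\ref{clm:center}. The second is at most $\sigma/4$ unless $\Phi(v)\le e^{-n}$. The third is a centered Gaussian of variance at most $2\eta_j^2$, so by \eqref{eq:par} it exceeds $\sigma/2$ with probability at most $e^{-\ell}$. Hence $G(p)\le n^kBe^{-\ell}+e^{-n}+n^ke^{-\ell}$, which gives \eqref{eq:near}.

\medskip
\textbf{Step 3: the frequencies of $G$.} For $u\in U$ let $\widehat\Psi(u)=\E_v[\Phi(v)e^{i\ip uv}]$, so that $|\widehat\Psi|\le1$. Let
\[
\Theta=\{\theta\in\R^n:\ \|A\theta\|_\infty\le\tau,\ \|\theta\|\le\tau\sqrt\ell\}.
\]
By convex duality its support function is
\begin{equation}\label{eq:dual}
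\|u\|_*:=\max_{\theta\in\Theta}\ip u\theta=\tau\min_{\xi\in\R^m}\big(\|\xi\|_1+\sqrt\ell\,\|u-A^\top\xi\|\big).
\end{equation}
Since $\|a_t\|\le2$, we have $\|u\|_*\ge\tau\|u\|/2$. The function $\Phi$ is entire, and by Step 1 it is bounded by $e$ on $\R^n+i\Theta$. Shifting the contour of the Gaussian integral from $v$ to $v+i\theta$ gives
\[
|\widehat\Psi(u)|\le\min_{\theta\in\Theta}\exp\big(1+\|\theta\|^2/2\tau^2-\ip u\theta\big)\le\exp(1+\ell/2-\|u\|_*).
\]
So $\widehat\Psi$ is integrable, and Fourier inversion gives
\[
G(p)=(2\pi)^{-\dim U}\int_U\widehat\Psi(u)\,\widehat F(u)\,e^{i\ip up}\,du .
\]
Let $G_1(p)$ be the real part of the same expression with the integral restricted to
\[
L=\{u\in U\cap\Lambda(F):\ \|u\|_*\le3\ell\}.
\]
Where $\|u\|_*>3\ell$ we have $|\widehat\Psi(u)|\le e^{1-\ell}e^{-\tau\|u\|/4}$, which integrates to at most $n^{O(k)}e^{-\ell}$. The rest of $U$ has volume at most $n^{O(k)}$, and $|\widehat F|<e^{-\ell}$ outside $\Lambda(F)$. Therefore
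\begin{equation}\label{eq:trunc}
|G(p)-G_1(p)|\le n^{O(k)}e^{-\ell}\le e^{-\ell/2}\qquad\text{for all }p\in U.
\end{equation}
If $u\in L$, then by \eqref{eq:dual} the point $u/R$ is within $1/\sqrt\ell$ of $\conv\{\pm a_t\}$. By Item 3 of Claim~\ref{clm:core}, it is within $4\eta$ of $A^\top\xi$ for some $\xi\in\Sigma_I$.

\medskip
\textbf{Step 4: extrapolation.} Let
\[
Q=\{p\in U:\ \|p\|\le4\sqrt{\ell'},\ \ |\ip\xi{Ap-z}|\le2\sigma'\text{ for all }\xi\in\Sigma_I\}.
\]
Fix $p\in Q$ and put $\Delta=p-p^*$. By Claim~\ref{clm:center}, $\|\Delta\|\le5\sqrt{\ell'}$, and $|\ip{A^\top\xi}\Delta|\le2.05\sigma'$ for $\xi\in\Sigma_I$. By Step 3 and \eqref{eq:par}, every $u\in L$ satisfies
\[
|\ip u\Delta|\le R\big(2.05\sigma'+20\eta\sqrt{\ell'}\big)\le3R\sigma'=9\ell/q^4 .
\]
Hence $\psi(\lambda)=G_1(p^*+\lambda\Delta)$ satisfies $|\psi^{(r)}(\lambda)|\le n^{O(k)}(9\ell/q^4)^r$ for all $r$ and all real $\lambda$. Since $\|\Delta\|/n\le\sigma/10$, \eqref{eq:near} and \eqref{eq:trunc} give $|\psi|\le2e^{-\ell/2}$ on $[0,1/n]$.

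Let $N=\lceil\ell/q^2\rceil$, and interpolate $\psi$ at the points $r/(nN)$, $0\le r\le N$. At $\lambda=1$, the absolute values of the Lagrange basis polynomials sum to at most
\[
(nN)^N\sum_{r=0}^N\frac1{r!\,(N-r)!}\le(2en)^N .
\]
The interpolation error at $\lambda=1$ is at most $\sup|\psi^{(N+1)}|/(N+1)!\le n^{O(k)}(9e/q^2)^{N+1}$. Since $N\ln(2en)=O(\ell/q)$, we obtain
\begin{equation}\label{eq:far}
G(p)\le e^{-\ell/2}+2e^{-\ell/2}(2en)^N+n^{O(k)}e^{-N}\le e^{-\ell/q^3}\qquad\text{for all }p\in Q.
\end{equation}

\textbf{Step 5: back to the cell.} Cover $Q$ by $n^{O(k)}$ balls of radius $\tau$ with centers in $Q$. By \eqref{eq:low} and \eqref{eq:far},
\[
\gamma\{w\in F:Pw\in Q\}\le10\,n^{O(k)}e^{-\ell/q^3}\le e^{-2\ell'},
\]
where we used $\ell'\le\ell/q^{21}$. If $w\in C_I$ and $Pw\notin Q$, then either $\|Pw\|>4\sqrt{\ell'}$, or $|\ip{P^\perp A^\top\xi}w|>\sigma'$ for some $\xi\in\Sigma_I$. We have $k\le\ell'$ and $\eta\sqrt{\ell'}=o(\sigma')$. So by Gaussian concentration each of these at most $n^k+1$ events has measure at most $e^{-4\ell'}$. Altogether $\gamma(F\cap C_I)\le e^{-\ell'}$.
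\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability $1-o(1)$ the three claims hold. Let $I$ be the root, with its subspace $U$ and point $p^*$. A vector $w$ lies in $C_I$ if
\[
\|Pw-p^*\|\le\sigma_D/8\qquad\text{and}\qquad|\ip{P^\perp A^\top\xi}w|\le\sigma_D/2\ \text{ for all }\xi\in\Sigma_I .
\]
These two events are independent under $\gamma$. The first has measure at least $n^{-O(k)}e^{-O(q^2k)}$, since $\|p^*\|\le4q\sqrt k$. The second has measure at least $\frac12$, as in Step 5. By \eqref{eq:par} and Claim~\ref{clm:induction},
\[
\gamma(C_I)>e^{-\ell_D}\ge\gamma(F_I\cap C_I).
\]
So some $w\ne0$ lies outside $F_I$. This means that the final state of the run has positive probability under $h_w$. Almost surely it also has positive probability under the target. No classifier is $\epsilon$-close to both, so the state is marked $\bot$.

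For $r$ passes, let the state at time $t$ be the tuple of the $r$ states that the algorithm holds at position $t$, one from each pass. It has at most $2^{rb}$ values. Define transitions between tuples by giving the same example to all $r$ components. The proof used only the number of states, the inclusion \eqref{eq:union}, and the support property in the induction basis. All three hold for tuples, with $rb$ in place of $b$. In the two tuples at the root, each pass starts where the previous one ended. So $w\notin F_I$ again means that a run on examples of $h_w$ reaches the same final state with positive probability.
\end{proof}

\end{document}
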